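# The Adaptive Lasso With Ridge Weights and Its Selection Threshold

Claude

*Autonomous unpublished manuscript*

When predictors outnumber observations, the weights of the adaptive lasso are often built from a ridge estimate. We ask whether such weights reduce the sample size needed to find the true model. With $p\gg n$ independent Gaussian predictors, of which $k$ are relevant, the lasso needs about $2k\log p$ observations. We show that no convex decreasing weight function succeeds with fewer, even if the function and both tuning parameters are chosen with knowledge of the true model. We then find the exact threshold for the usual power weights. It is strictly above that of the lasso unless the nonzero coefficients have asymptotically equal magnitudes. In the same cases, suitable nonconvex weights are strictly better than the lasso, and we identify their best shape. No decreasing weight function can save more than half of the observations, and this constant is sharp.

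KEY WORDS: Adaptive lasso; Jensen's inequality; Phase transition; Ridge regression; Variable selection.

## 1. INTRODUCTION

Many variable selection methods work in two stages. A rough pilot estimate is computed first, and it decides how heavily each coefficient is penalized in the final fit. The second stage is expected to improve on a fit that treats all predictors alike.

Consider the linear model $y=X\beta^*+\epsilon$, where $X=[x_1,\ldots,x_p]$ has $n$ rows. Write $\mathcal A=\{j:\beta_j^*\ne0\}$ and $k=|\mathcal A|$. Given a pilot estimate $t\in\mathbb R^p$, consider the minimizers of

$$\frac12\|y-X\beta\|^2+\lambda\sum_{j=1}^pW(|t_j|)\,|\beta_j|. \tag{1}$$

Here $\lambda>0$, and $W$ is a *weight function*, meaning a nonincreasing map from $[0,\infty)$ to $[0,\infty]$. An infinite weight forces a zero coefficient. The choice $W\equiv1$ is the lasso (Tibshirani 1996), and $W(t)=t^{-\gamma}$ is the adaptive lasso (Zou 2006).

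For fixed $p$, Zou proved that a least squares pilot gives consistent selection even where the lasso fails. For $p>n$ he suggested a ridge pilot and left its theory open (Zou 2006, sec. 4.2). Sufficient conditions for consistency were later given by Huang, Ma, and Zhang (2008) for marginal regression pilots and by Zhang, Jeng, and Liu (2008) for ridge pilots. Zhou, van de Geer, and Bühlmann (2009) treated lasso pilots. Weng, Feng, and Qiao (2019) proposed leaving predictors with large marginal coefficients unpenalized, and proved consistency under a weakened irrepresentable condition. In their simulations the marginally weighted adaptive lasso often did worse than the lasso.

For the lasso itself the picture is sharper. Under an independent Gaussian design, sign recovery has a threshold at $n=2k\log(p-k)$ (Wainwright 2009). Zhang, Mitra, Huang, and Michelusi (2015) extended the sufficiency part to nonrandom weights. These results do not settle the following question: *do ridge weights move the threshold, and in which direction?*

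We show that the answer depends on the curvature of $W$. To select the true model with fewer observations than the lasso threshold, $W$ must violate Jensen's inequality. This excludes every power weight. For $\gamma=1$ and nonzero coefficients of constant order, the exact threshold is

$$n\sim k\max\left\{\Big(1+\sqrt{EB^2\,EB^{-2}}\Big)\log p,\ \ \frac{EB^2}{b_{\min}^2}\log k\right\}, \tag{2}$$

where $B$ has the limiting distribution of the nonzero magnitudes and $b_{\min}$ is its smallest value. The first term already exceeds $2k\log p$ unless $B$ is constant. Nonconvex weights can lower the threshold, but never below $k\log p$.

Section 2 gives the necessary condition and its consequences. Section 3 gives the exact thresholds and the best weight function, and Section 4 concludes. Proofs are in the Appendix.

## 2. CONVEX WEIGHTS CANNOT LOWER THE LASSO THRESHOLD

We let $p$, $k\ge1$, the nonrandom vector $\beta^*$, and $\sigma$ vary with $n$, subject to the following conditions.

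(a) The entries of $X$ are independent $\mathrm N(0,1)$, and $\epsilon\sim \mathrm N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.

(b) $k/n\to0$ and $n/p\to0$.

The ridge estimate with parameter $\tau\ge 0$ is $X^T(XX^T+\tau I)^{-1}y$. We multiply it by $(p+\tau)/n$, which for power weights only rescales $\lambda$. With $h=p/(p+\tau)$, the pilot becomes

$$t=t(h)=\frac1nX^Ta_h,\qquad a_h=\Big\{(1-h)I+\frac hpXX^T\Big\}^{-1}y,\qquad 0\le h\le1. \tag{3}$$

The endpoint $h=0$ gives the marginal covariances, and $h=1$ gives minimum-norm least squares.

We say that $(h,W,\lambda)$ *selects* $\mathcal A$ if some minimizer of (1) has support $\mathcal A$. Its signs need not be correct.

**Theorem 1 (Necessary condition).** Assume (a) and (b), and fix $c\in(0,1)$. With probability tending to 1, every triple $(h,W,\lambda)$ that selects $\mathcal A$ satisfies

$$\sum_{i\in\mathcal A}\pi_iW(|t_i|)<W\Big(\sum_{i\in\mathcal A}\pi_i|t_i|\Big) \tag{4}$$

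for all $\pi\in[0,\infty)^k$ with $n\|\pi\|^2\le2(1-c)\log p$.

The reason is geometric. Whether an irrelevant predictor stays out depends on only two inner products: one with $a_h$, which sets its weight, and one with the residual. In any such pair of directions, some irrelevant predictor imitates any given vector of length below $\sqrt{2\log p}$. Inequality (4) is what it takes to exclude an imitator of the combination $\sum_i\pm\pi_ix_i$ of relevant predictors.

**Corollary 1.** Assume (a) and (b). If $\limsup n/(2k\log p)<1$, then with probability tending to 1 no triple with convex $W$ selects $\mathcal A$.

**Corollary 2.** Assume (a) and (b). If $\limsup n/(k\log p)<1$, then with probability tending to 1 no triple selects $\mathcal A$.

*Remark 1.* These statements hold simultaneously over all triples. They therefore cover cross-validation over $(\tau,\gamma,\lambda)$ and any other way of learning $W$ from the data. They require nothing of the signal strength.

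*Remark 2.* Convex weight functions include $t^{-\gamma}$, $(t+t_0)^{-\gamma}$, $e^{-\gamma t}$, and $(t_0-t)_+$. They also include the function equal to $\infty$ below a cutoff and to 1 above it, which is screening followed by the lasso (Fan and Lv 2008).

*Remark 3.* Theorem 1 and its corollaries remain true if the constraints $\beta_jt_j\ge0$ are added to (1). Thus they apply to the nonnegative garotte (Breiman 1995) with a ridge pilot.

## 3. SELECTION THRESHOLDS

### 3.1 Definition and a General Formula

To obtain exact constants we add two conditions.

(c) $\sigma$ is fixed and $k\to\infty$. The magnitudes $|\beta_i^*|$, $i\in\mathcal A$, lie in a fixed interval $[b_{\min},b_{\max}]\subset(0,\infty)$. Their empirical distribution converges to that of a variable $B$ whose support contains $b_{\min}$. Units are chosen so that $EB^2=1$.

(d) $n/(2k\log p)\to r\in(0,\infty)$ and $\log k/\log p\to\alpha\in[0,1]$.

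We say that a fixed $W$ has *threshold* $r^*$ if both of the following hold under (a)–(d).

1. If $r<r^*$, then with probability tending to 1 there is no $(h,\lambda)$ for which $(h,W,\lambda)$ selects $\mathcal A$.
2. If $r>r^*$, then for every nonrandom sequence $h_n$ there is a nonrandom sequence $\lambda_n$ such that, with probability tending to 1, the minimizer of (1) is unique and has the sign vector of $\beta^*$.

For $0<EW(B)^2<\infty$, define $r(W)\in(0,\infty)$ by

$$\frac1{r(W)}=\inf\big\{Eg^2:\ g\ge0,\ \ E[gW(B)]>W(E[gB])\big\}. \tag{5}$$

Here and below, $g$ ranges over square-integrable functions of $B$.

**Theorem 2 (Bounded weights).** Suppose that $W$ is bounded, that it is continuous at $B$ with probability 1, and that $EW(B)>0$. Then $W$ has threshold $r(W)$.

For $W\equiv1$ we get $r(W)=1$, in agreement with Wainwright (2009). So a threshold is the required sample size as a multiple of that of the lasso. Note that tuning the ridge parameter has no effect on it.

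### 3.2 Power Weights

**Theorem 3 (Adaptive lasso).** For $\gamma>0$, the weight function $W(t)=t^{-\gamma}$ has threshold

$$\max\left\{\theta_\gamma,\ \Big(1-\frac1{2\gamma}\Big)\frac{\alpha}{b_{\min}^2}\right\},\qquad \theta_\gamma=\sup_{g\ge0,\ Eg^2=1}\big\{E[gB^{-\gamma}]\,(E[gB])^\gamma\big\}^{2/(1+\gamma)}. \tag{6}$$

The constant $\theta_\gamma$ is nondecreasing in $\gamma$. It equals 1 if $B$ is constant and exceeds 1 otherwise. In particular, $\theta_1=(1+\sqrt{EB^{-2}})/2$.

Formula (2) is the case $\gamma=1$ in arbitrary units. Within the power family, no exponent improves on $\gamma=0$.

The two terms in (6) have different sources. The first would be present even if the pilot were exact on $\mathcal A$. The second comes from relevant predictors whose pilot values fall very near zero. Weng et al. (2019) noted this danger for predictors with weak marginal correlation. Here it arises from sampling error alone, and it can affect the threshold only when $\gamma>1/2$.

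### 3.3 Weights That Improve on the Lasso

By Corollary 1, an improvement requires a nonconvex $W$. The simplest choice is the step function used by Weng et al. (2019).

**Corollary 3.** If $t_0>b_{\min}$ is not an atom of $B$, then $W(t)=I(t\le t_0)$ has threshold

$$\max\{P(B\le t_0),\ t_0^{-2}\}.$$

If $B$ is not constant, this is less than 1 for some $t_0$. If $B$ takes two values with equal probability, the smaller being $\eta$ times the larger, then the infimum over $t_0$ is $(1+\eta^2)/2$.

Letting $\eta\to0$ shows that the constant in Corollary 2 is sharp. For a given $B$, the search for the best weights reduces to one explicit family.

**Proposition 1 (Best shape).** Suppose that $r(W)<r\le1$, and let $\varphi$ be the angle between $W(B)$ and $B$ in $L^2$. Define

$$V(t)=\cos\big\{(\varphi-\arccos(t\sqrt r))_+\big\}\quad\text{for } t\le r^{-1/2},\qquad V(t)=0\quad\text{for } t>r^{-1/2}.$$

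Then $r(V)\le r$.

The function $V$ is flat near the origin, descends along an arc of an ellipse, and then drops to zero. It is concave where it is positive, like the derivative of the SCAD penalty (Fan and Li 2001).

### 3.4 Some Numerical Values

Table 1 evaluates the formulas in Theorem 3 and Corollary 3. The entries are limits, not simulation results.

*Table 1. Required Sample Size Relative to the Lasso*

| Nonzero magnitudes (before normalization) | Adaptive lasso, $\gamma=1$ | Best step weights |
|---|---|---|
| All equal | 1 | 1 |
| 1.5, 2, 3 in equal shares | $\max\{1.08,\ 1.13\alpha\}$ | .67 |
| 1, 3 in equal shares | $\max\{1.33,\ 2.5\alpha\}$ | .56 |
| Uniform on $[1,10]$ | $\max\{1.46,\ 18.5\alpha\}$ | .70 |

In the last row with $k=\sqrt p$, the adaptive lasso needs more than nine times as many observations as the lasso.

## 4. CONCLUSION

In high dimensions a ridge pilot carries information that can reduce the sample size for exact selection, by at most one half. Convex weights cannot use this information to lower the threshold, and power weights usually raise it. The results concern exact selection with independent Gaussian predictors and $n/p\to0$. They make no claim about prediction error, correlated designs, or sparse pilots such as the lasso.

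## APPENDIX: PROOFS

### Notation and Standard Facts

For vectors, $|v|$ and $u\circ v$ are taken componentwise. Let $X_1$ and $X_2$ hold the $k$ relevant and $m=p-k$ irrelevant columns. Put $H=(X_1^TX_1/n)^{-1}$ and $S=X_2X_2^T$. Let $\epsilon^\perp$ be the component of $\epsilon$ orthogonal to the columns of $X_1$. Let $\mathcal F$ be the $\sigma$-field generated by $(X_1,\epsilon,S)$. Both $a_h$ and $t_{\mathcal A}(h)$ are $\mathcal F$-measurable.

For a set $T$ and a standard Gaussian vector $\xi$, put $\omega(T)=E\sup_{u\in T}|\xi^Tu|$. We use the following facts, in which $C$ denotes an absolute constant. For (F1)–(F5), see Ledoux and Talagrand (1991) and Davidson and Szarek (2001).

- **(F1)** The singular values of an $N\times N'$ standard Gaussian matrix, $N\ge N'$, are within $\sqrt{N'}+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
- **(F2)** (Sudakov–Fernique.) If $\Psi$ is $L$-Lipschitz on $T\cup\{0\}$ and $\Psi(0)=0$, then $\omega(\Psi(T))\le2L\omega(T)$.
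- **(F3)** (Concentration.) If $T$ lies in the unit ball, then $\sup_{u\in T}|\xi^Tu|\le\omega(T)+x$ with probability at least $1-e^{-x^2/2}$. Hence a union of $N$ such sets $T_l$ has $\omega\le\max_l\omega(T_l)+C\sqrt{1+\log N}$.
- **(F4)** (Sudakov.) $T$ contains an $\eta$-net of size at most $\exp\{C\omega(T)^2/\eta^2\}$.
- **(F5)** (Chevet, with concentration.) If $T$ lies in the centered ball of radius $\eta$ and $G$ is standard Gaussian with $N$ rows, then $\sup_{u\in T}\|Gu\|\le\omega(T)+\eta(\sqrt N+x)$ with probability at least $1-e^{-x^2/2}$.
- **(F6)** The set $K=\{w:w_1\ge\cdots\ge w_k\ge0,\ \|w\|\le1\}$ has $\omega(K)\le2\sqrt{1+\log k}$. This holds because the monotone cone has statistical dimension $\sum_{i\le k}1/i$ (Amelunxen, Lotz, McCoy, and Tropp 2014).

By (F1) and (b), there is a nonrandom $\kappa=\kappa_n\to0$ such that the $\mathcal F$-measurable event

$$\|X_1^TX_1/n-I\|\le\kappa,\quad\|H-I\|\le\kappa,\quad\|XX^T/p-I\|\le\kappa,\quad\epsilon^\perp\ne0$$

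has probability tending to 1. We work on this event and take $n$ large enough that $\kappa\le1/4$. The resolvent identity gives

$$\|a_h-a_{h'}\|\le2\kappa|h-h'|\,\|y\|,\qquad a_0=y. \tag{A.1}$$

Suppose that a minimizer $\hat\beta$ of (1) has support $\mathcal A$. Put

$$\rho=y-X\hat\beta,\qquad z=X_1^T\rho,\qquad f=HX_1^Ty,\qquad w_i=\lambda W(|t_i|)\quad(i\in\mathcal A).$$

The Karush–Kuhn–Tucker (KKT) conditions give $z_i=w_i\operatorname{sgn}\hat\beta_i$. Also $n\hat\beta_{\mathcal A}=f-Hz$. Consequently,

$$z+n\hat\beta_{\mathcal A}=f+(I-H)z,\qquad\rho=X_1Hz/n+\epsilon^\perp,\qquad\|w\|=\|z\|\le2\sqrt n\|\rho\|. \tag{A.2}$$

### Two Lemmas for Theorem 1

The first lemma shows that all the triples together produce a small set of directions.

**Lemma 1.** There is an $\mathcal F$-measurable set $T$ of unit vectors with $\omega(T)\le C\sqrt{\log p}$ that contains every $a_h/\|a_h\|$, and contains $\rho/\|\rho\|$ for every minimizer with support $\mathcal A$, whatever the triple.

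*Proof.* Let $[v]_w$ be the vector obtained by truncating each $v_i$ to $[-w_i,w_i]$. By (A.2),

$$z=[f+(I-H)z]_w.$$

For arbitrary $w\ge0$ and $f$, the right side is a contraction in $z$, so the equation has a unique solution $Z(w,f)$. The map $Z$ is positively homogeneous in $(w,f)$, and

$$\|Z(w,f)\|\le\|w\|,\qquad\|Z(w,f)-Z(w',f')\|\le2\|w-w'\|+2\|f-f'\|.$$

If $\|w\|=1$, the coordinates of $(I-H)Z$ are at most $1/4$ in modulus. In that case $Z$ is unchanged when the coordinates of $f$ are truncated at $\pm2$.

The truncated multiples of $f$ by positive scalars form a curve with monotone coordinates, so its length is at most $2k$. It therefore has a $(1/k)$-net $\mathcal N$ of at most $2k^2+1$ points. Thus, when $w\neq0$, the vector $z/\|z\|$ is within $2/k$ of $Z(w/\|w\|,f')$ for some $f'\in\mathcal N$.

Next, the $t_i(h)$ are rational functions of $h$ with a common denominator and numerators of degree less than $n$. So each difference $t_i(h)^2-t_{i'}(h)^2$ vanishes identically or has at most $2n$ zeros. Hence there is an $\mathcal F$-measurable list of at most $nk^2+1$ permutations, one of which sorts $|t_{\mathcal A}(h)|$ for each $h$. Because $W$ is nonincreasing, $w/\|w\|$ lies in one of the corresponding permuted copies of $K$.

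By (F2), (F3), (F6), and $k\le n\le p$, the vectors $z/\|z\|$ all lie in an $\mathcal F$-measurable set with $\omega=O(\sqrt{\log p})$. By (A.2),

$$\frac\rho{\|\rho\|}=c_1\frac{X_1H}{\sqrt n}\frac z{\|z\|}+c_2\frac{\epsilon^\perp}{\|\epsilon^\perp\|},\qquad0\le c_1\le2,\quad0\le c_2\le1,$$

where the first term is absent if $z=0$. Since $\|X_1H/\sqrt n\|\le2$, these vectors also lie in such a set.

Finally, by (A.1) the curve $a_h/\|a_h\|$ has a $(1/n)$-net of $O(n)$ points. It has $\omega=O(\sqrt{\log n})$ by (F3). ∎

The second lemma shows that the irrelevant predictors fill a disk in every pair of these directions, although the directions depend on them through $S$.

**Lemma 2.** Let $T$ be an $\mathcal F$-measurable set of unit vectors with $\omega(T)\le C\sqrt{\log p}$, and fix $c\in(0,1)$. There is a nonrandom $\Delta=o(\sqrt{\log p})$ such that the following hold with probability tending to 1.

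(i) For all $u,v\in T$ and all $x\in\mathbb R^n$ with $\|x\|^2\le2(1-c)\log p$, some $j\notin\mathcal A$ satisfies

$$|(x_j-x)^Tu|\le\Delta,\qquad|(x_j-x)^Tv|\le\Delta. \tag{A.3}$$

(ii) If $T=\{u,v\}$, then for every $j\notin\mathcal A$ some $x$ with $\|x\|^2\le2\log p$ satisfies (A.3).

*Proof.* We first remove the dependence. Write $X_2=S^{1/2}Q^T$. By rotational invariance, $Q$ is uniform on the $m\times n$ matrices with orthonormal columns and is independent of $\mathcal F$. Let $\tilde S$ be a copy of $S$ independent of everything else. Then $\tilde S^{1/2}Q^T$ has independent standard Gaussian columns $\tilde x_j$ and is independent of $\mathcal F$.

We have $x_j-\tilde x_j=Dq_j$, where $q_j^T$ is a row of $Q$ and $D=S^{1/2}-\tilde S^{1/2}$. By (F1), $\|D\|\le4\sqrt n$ with probability tending to 1. Given $\mathcal F$ and $\tilde S$, each $q_j$ is distributed as the first $n$ coordinates of $\xi/\|\xi\|$, where $\xi$ is standard Gaussian in $\mathbb R^m$. The probability that $\|\xi\|<\sqrt m/2$ is exponentially small in $m$. Apply (F2) and (F3) to the set $DT$, with $x=2\sqrt{\log p}$, and take a union bound over $j$. With probability tending to 1,

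$$\max_{j\notin\mathcal A}\,\sup_{u\in T}|(x_j-\tilde x_j)^Tu|\le C'\sqrt{(n/m)\log p}=o(\sqrt{\log p}).$$

So it is enough to prove both parts for the $\tilde x_j$, conditionally on $\mathcal F$, with $\Delta=3$.

For (ii), project $\tilde x_j$ on a plane containing $u$ and $v$. The projection is longer than $\sqrt{2\log p}+1$ with probability $o(1/p)$. Take $x$ to be the nearest point of the disk of radius $\sqrt{2\log p}$ in that plane.

For (i), let $\eta=1/\log p$ and $N=\lceil\log^2p\rceil$. By (F4), $T$ has an $\eta$-net of size $\exp\{O(\log^3p)\}$. For each pair of net points, choose a plane containing them and tile it by unit squares. Only $O(\log p)$ squares meet the disk of squared radius $2(1-c)\log p$, and each of these has Gaussian measure at least $p^{-1+c-o(1)}$. By the binomial Chernoff bound, such a square receives fewer than $2N$ of the projected $\tilde x_j$ with probability at most $\exp(-p^{c/2})$. So with probability tending to 1, all these squares in all these planes receive at least $2N$ points.

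Now let $T'=\{u-u':u,u'\in T,\ \|u-u'\|\le\eta\}$, so that $\omega(T')\le2\omega(T)$. Apply (F5) with $x=2\sqrt{N\log p}$ to each of the at most $p^N$ index sets $J$ of size $N$. With probability tending to 1,

$$\max_J\sup_{d\in T'}\sum_{j\in J}(\tilde x_j^Td)^2=O(\log p)<N.$$

Thus for each $d\in T'$, fewer than $N$ indices have $|\tilde x_j^Td|>1$.

Given $u$, $v$, and $x$, take net points $u_0,v_0$ within $\eta$ of $u,v$. In their plane, take the square containing the projection of $x$. Among its $2N$ or more indices, some $j$ has both $|\tilde x_j^T(u-u_0)|\le1$ and $|\tilde x_j^T(v-v_0)|\le1$. For this $j$,

$$|(\tilde x_j-x)^Tu|\le\sqrt2+1+\eta\|x\|\le3,$$

and the same holds for $v$. ∎

### Proof of Theorem 1

Work on the event in Lemma 2(i), with $T$ from Lemma 1 and with $c/2$ in place of $c$. All bounds below are uniform in the triple and in $\pi$. Put $L=\sqrt{\log p}$, so that $\|\pi\|\le L\sqrt{2/n}$. Let $s\in\{-1,1\}^k$ satisfy $s\circ f\ge0$.

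If $s_iz_i<0$, the first identity in (A.2) gives $w_i\le|((I-H)z)_i|$. Hence

$$\|s\circ z-w\|\le2\kappa\|w\|\le4\kappa\sqrt n\|\rho\|.$$

If $s_it_i<0$, then $n|t_i|\le|nt_i-f_i|$. Hence, by (A.1),

$$n\big\|s\circ t_{\mathcal A}-|t_{\mathcal A}|\big\|\le2\|X_1^Ta_h-HX_1^Ty\|=O(\kappa\sqrt n)\|a_h\|.$$

It follows that $x_0=X_1(s\circ\pi)$ satisfies

$$x_0^T\rho\ge\pi^Tw-O(\kappa L)\|\rho\|,\qquad x_0^Ta_h\ge n\pi^T|t_{\mathcal A}|-O(\kappa L)\|a_h\|. \tag{A.4}$$

Let $u=\rho/\|\rho\|$ and $v=a_h/\|a_h\|$. We have $y^T\rho=\|\rho\|^2+\hat\beta_{\mathcal A}^Tz>0$, so (A.1) gives $u^Tv\ge-1/2$ for large $n$. Put

$$x=x_0+\delta L(u+v).$$

Since $\|x_0\|^2\le2(1+\kappa)(1-c)L^2$, a small enough $\delta=\delta(c)>0$ ensures that $\|x\|^2\le2(1-c/2)L^2$ for large $n$. Take $j\notin\mathcal A$ satisfying (A.3). Because $\delta L/2-\Delta-O(\kappa L)>0$ for large $n$, (A.4) yields

$$x_j^T\rho>\pi^Tw,\qquad t_j>\pi^T|t_{\mathcal A}|.$$

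The KKT condition at $j$ and the monotonicity of $W$ now give

$$\pi^Tw<x_j^T\rho\le\lambda W(t_j)\le\lambda W(\pi^T|t_{\mathcal A}|),$$

which is (4).

The sign constraints of Remark 3 do not alter the KKT equations on $\mathcal A$. They also leave the inequality at $j$ in force, because $t_j>0$. This proves Remark 3. ∎

### Proof of Corollaries 1 and 2

Under the hypothesis of Corollary 1, the choice $\pi_i=1/k$ is allowed in Theorem 1 for some $c>0$. For convex $W$, (4) then contradicts Jensen's inequality.

For Corollary 2, suppose that a triple selects $\mathcal A$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ on the span of $w$ and $|t_{\mathcal A}|$. Its trace is at most 2, so some coordinate vector $e_i$ has $\|\Pi e_i\|^2\le2/k$. Thus $\pi=|\Pi e_i|$ is allowed in Theorem 1. It satisfies $\pi^Tw\ge e_i^T\Pi w=w_i$, and likewise $\pi^T|t_{\mathcal A}|\ge|t_i|$. Then (4) gives the contradiction

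$$w_i\le\pi^Tw<\lambda W(\pi^T|t_{\mathcal A}|)\le\lambda W(|t_i|)=w_i.\qquad∎$$

### The Pilot on the Relevant Predictors

**Lemma 3.** Assume (a)–(d), and fix $\gamma>0$.

(i) $\sup_h\|t_{\mathcal A}(h)-\beta^*_{\mathcal A}\|^2=o_p(k)$.

(ii) If $rb_{\min}^2>\alpha(1-1/(2\gamma))$, then for every nonrandom sequence $h_n$,
$$\sum_{i\in\mathcal A}\big(|t_i|^{-\gamma}-|\beta_i^*|^{-\gamma}\big)^2=o_p(k).$$

(iii) If $rb_{\min}^2<\alpha(1-1/(2\gamma))$, then $k^{-1/2}\inf_h\max_{i\in\mathcal A}|t_i(h)|^{-\gamma}\to_p\infty$.

*Proof.* We have $\|y\|^2/(nk)\to_p1$ and $\|\epsilon\|=O_p(\sqrt n)$. So (A.1) gives

$$\sup_h\|a_h-X_1\beta^*_{\mathcal A}\|=o_p(\sqrt{nk}). \tag{A.5}$$

Multiplying by $X_1^T/n$ proves (i).

For the other parts we use spherical symmetry, much as Fan and Lv (2008) did for screening. Write $t(h)=\mu_h\beta^*+\nu_hU_h$, where $\nu_h\ge0$ and $U_h$ is a unit vector orthogonal to $\beta^*$. Let $O$ be an orthogonal matrix fixing $\beta^*$. Replacing $X$ by $XO$ preserves its law and the vector $a_h$, and maps $t$ to $O^Tt$. So for fixed $h$, the vector $U_h$ is uniform on its sphere and independent of $(\mu_h,\nu_h)$.

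Uniformly in $h$, part (i) gives $\mu_h\to_p1$, and

$$\|t\|^2=a_h^TXX^Ta_h/n^2=(1+o_p(1))\,pk/n.$$

Since $k=o(pk/n)$, there is a nonrandom $\zeta_n\to0$ such that, with probability tending to 1, every $h$ satisfies

$$|\mu_h-1|\le\zeta_n,\qquad|2r(\log p)\nu_h^2/p-1|\le\zeta_n. \tag{A.6}$$

For (ii), choose $0<q<\min\{1,1/(2\gamma)\}$ and $0<\delta<b_{\min}$ with $r(b_{\min}-\delta)^2>\alpha(1-q)$. Condition on $(\mu_h,\nu_h)$ satisfying (A.6). The $i$th coordinate of $U_h$ is distributed as $(1-\beta_i^{*2}/\|\beta^*\|^2)^{1/2}=1-o(1)$ times one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The latter has density at most $\sqrt p\,e^{-(p-4)x^2/2}$ at $x$. So for $i\in\mathcal A$, the density of $t_i$ on $[-\delta,\delta]$ is at most $p^{-r(b_{\min}-\delta)^2+o(1)}$.

Let $R=\sum_{i\in\mathcal A}|t_i|^{-2\gamma}I(|t_i|\le\delta)$. Since $x^q$ is subadditive and $2\gamma q<1$,

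$$E[R^q\mid\mu_h,\nu_h]\le k\,p^{-r(b_{\min}-\delta)^2+o(1)}=o(k^q).$$

Thus $R=o_p(k)$, and $R$ bounds the terms in (ii) with $|t_i|\le\delta$. The other terms sum to $o_p(k)$ by (i), because $t^{-\gamma}$ is Lipschitz on $[\delta,\infty)$.

For (iii), note that $\alpha>0$. Choose $b'>b_{\min}$, $r'>r$, and $q>\alpha/(2\gamma)$ with $q+r'b'^2<\alpha$. The set $\mathcal A'=\{i\in\mathcal A:|\beta_i^*|\le b'\}$ has $p^{\alpha+o(1)}$ elements.

Fix $h$ and condition on $(\mu_h,\nu_h)$ satisfying (A.6). Represent $U_h$ as $\xi'/\|\xi'\|$, where $\xi'$ is the component orthogonal to $\beta^*$ of a standard Gaussian $\xi\in\mathbb R^p$. Then

$$t_i=\frac{\nu_h}{\|\xi'\|}(\vartheta\beta_i^*+\xi_i),\qquad\vartheta=\frac{\mu_h\|\xi'\|}{\nu_h}-\frac{\xi^T\beta^*}{\|\beta^*\|^2}.$$

Except with probability exponentially small in $k$, we have $\nu_h/\|\xi'\|\le1$ and $0\le\vartheta\le\sqrt{2r'\log p}$.

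For a fixed $\vartheta_0$ in this range, the events $|\vartheta_0\beta_i^*+\xi_i|\le p^{-q}$, $i\in\mathcal A'$, are independent. Each has probability at least $p^{-q-r'b'^2-o(1)}$. So the probability that none occurs is at most $\exp(-p^{c'})$ for some $c'>0$.

Take a union bound over grids of mesh $p^{-2}$ in $\vartheta_0$ and in $h$. With probability tending to 1, $\min_{i\in\mathcal A}|t_i(h)|\le2p^{-q}$ at every grid value of $h$. By (A.1), $t_{\mathcal A}(h)$ has Lipschitz constant $o_p(\sqrt k)$, so the bound $3p^{-q}$ holds for all $h$. Finally, $p^{q\gamma}/\sqrt k\to\infty$. ∎

### Proof of Theorems 2 and 3

*The constant $\theta_\gamma$.* Let $W(t)=t^{-\gamma}$. The inequality in (5) reads $E[gB^{-\gamma}](E[gB])^\gamma>1$. The left side is homogeneous of degree $1+\gamma$ in $g$, so $r(W)=\theta_\gamma$.

If $B$ is constant, then $\theta_\gamma=1$. Otherwise the choice $g=1$ and the strict Jensen inequality give $\theta_\gamma>1$.

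Let $E_g$ denote expectation weighted by $g/Eg$. The quantity maximized in (6) equals

$$(Eg)^2\big\{(E_gB^{-\gamma})^{1/\gamma}E_gB\big\}^{2\gamma/(1+\gamma)}.$$

The term in braces is at least 1 and is nondecreasing in $\gamma$, and the exponent is increasing. So $\theta_\gamma$ is nondecreasing.

For $\gamma=1$, the maximum is attained at the unit bisector of $B$ and $B^{-1}$ in $L^2$. Its value is $(\sqrt{EB^2\,EB^{-2}}+1)/2$.

*Failure when $r<r(W)$.* By (5), some $g\ge0$ has $Eg^2<1/r$ and $E[gW(B)]>W(E[gB])$. Add a small constant to $g$ and approximate in $L^2$. This gives a bounded continuous $\tilde g\ge0$ with

$$E\tilde g^2<1/r,\qquad E[\tilde gB]>E[gB],\qquad E[\tilde gW(B)]>E[gW(B)].$$

The vector $\pi_i=\tilde g(|\beta_i^*|)/k$ is allowed in Theorem 1. By Lemma 3(i) and the continuity of $W$ at $B$, uniformly in $h$,

$$\sum_i\pi_i|t_i|\to_pE[\tilde gB],\qquad\sum_i\pi_i\min\{W(|t_i|),W(b_{\min}/2)\}\to_pE[\tilde gW(B)].$$

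So with probability tending to 1, for all $h$,

$$\sum_i\pi_iW(|t_i|)>E[gW(B)]>W(E[gB])\ge W\Big(\sum_i\pi_i|t_i|\Big).$$

This violates (4).

*Failure when $r$ is below the second term in (6).* For each $h$, let $i$ minimize $|t_i(h)|$ over $\mathcal A$. Take $\pi=\delta(\mathbf 1/k+e_i/\sqrt k)$ with $\delta>0$ and $4\delta^2r<1$. This is allowed in Theorem 1. Uniformly in $h$, the right side of (4) is bounded in probability by Lemma 3(i), and the left side tends to infinity by Lemma 3(iii). Again (4) is violated.

*Success above the threshold.* We use the primal–dual witness construction of Wainwright (2009). Put $s^*=\operatorname{sgn}\beta^*_{\mathcal A}$, and for $i\in\mathcal A$ put $\hat w_i=W(|t_i|)$ and $w_i^*=W(|\beta_i^*|)$. Then

$$\|\hat w-w^*\|=o_p(\sqrt k). \tag{A.7}$$

For bounded $W$ this follows from Lemma 3(i) and continuity at $B$. For power weights it is Lemma 3(ii). As the entries of $w^*$ are bounded,

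$$\|H(s^*\circ\hat w)\|_\infty\le\|\hat w\|_\infty+\kappa\|\hat w\|=o_p(\sqrt k).$$

Choose a nonrandom $\ell_n\to\infty$ so slowly that the left side remains $o_p(\sqrt k)$ after multiplication by $\ell_n$. Set $\lambda=n\ell_n/\sqrt k$, and define $\hat\beta$ to be zero off $\mathcal A$ with

$$\hat\beta_{\mathcal A}=\beta^*_{\mathcal A}+HX_1^T\epsilon/n-\lambda H(s^*\circ\hat w)/n.$$

The second term has norm $O_p(\sqrt{k/n})$, and the third has maximum norm $o_p(1)$. So $\hat\beta$ has the correct signs with probability tending to 1. Its residual is

$$\rho=\lambda X_1H(s^*\circ\hat w)/n+\epsilon^\perp,$$

which satisfies the KKT equations on $\mathcal A$. It remains to show that

$$|x_j^T\rho|<\lambda W(|t_j|)\qquad\text{for all } j\notin\mathcal A. \tag{A.8}$$

Indeed, (A.8) makes $\hat\beta$ a minimizer. All minimizers share the residual $\rho$, so they vanish off $\mathcal A$, and the full rank of $X_1$ gives uniqueness.

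Both $\rho$ and $a_h$ are $\mathcal F$-measurable. The norms $\|\rho\|/\lambda$ and $\|a_h\|/n$ are $O_p(1/\sqrt{\log p})$, and $\|\epsilon^\perp\|/\lambda=o_p(1/\sqrt{\log p})$. Apply Lemma 2(ii) to the directions of $\rho$ and $a_h$. For $j\notin\mathcal A$, let $x$ be the vector it provides, and put $\pi=s^*\circ X_1^Tx/n$. By (A.3), (A.5), and (A.7), uniformly in $j$,

$$k\|\pi\|^2\le1/r+o(1),\qquad x_j^T\rho/\lambda=\pi^Tw^*+o_p(1),\qquad t_j=\pi^T|\beta^*_{\mathcal A}|+o_p(1).$$

Let $\Gamma_n$ be the Gram matrix of $w^*/\sqrt k$ and $|\beta^*_{\mathcal A}|/\sqrt k$. It converges to the Gram matrix $\Gamma$ of $W(B)$ and $B$ in $L^2$. The pairs $(\pi^Tw^*,\pi^T|\beta^*_{\mathcal A}|)$ with $k\|\pi\|^2\le1/r$ form the image under $\Gamma_n^{1/2}$ of the disk of radius $r^{-1/2}$. The image under $\Gamma^{1/2}$ consists of the pairs $(E[gW(B)],E[gB])$ with $Eg^2\le1/r$. Replacing $g$ by $|g|$, we obtain for each $j$ a function $g\ge0$ with $Eg^2\le1/r$ such that, uniformly in $j$,

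$$|x_j^T\rho|/\lambda\le E[gW(B)]+o_p(1),\qquad|t_j|\le E[gB]+o_p(1).$$

Since $r>r(W)$, there is a $\delta>0$ with $(r^{-1/2}+\delta)^2<1/r(W)$. Applying (5) to $g+\delta$ gives

$$E[gW(B)]+\delta EW(B)\le W(E[gB]+\delta EB).$$

The last two displays and the monotonicity of $W$ imply (A.8) with probability tending to 1. ∎

### Proof of Corollary 3

For the step function, $g$ satisfies the inequality in (5) in exactly two cases.

The first is $E[gI(B\le t_0)]>1$. By the Cauchy–Schwarz inequality, the infimum of $Eg^2$ is then $1/P(B\le t_0)$.

The second is $E[gB]>t_0$ together with $E[gI(B\le t_0)]>0$. The infimum is then $t_0^2$, approached by multiples of $B$.

Theorem 2 now gives the formula. If $B$ is not constant, then $b_{\min}<1$ and $P(B>t_0)>0$ for some $t_0>1$ that is not an atom, so both terms are below 1.

In the two-point case, the larger value has square $2/(1+\eta^2)$. For $t_0$ between the two values the threshold is $t_0^{-2}$, which decreases to $(1+\eta^2)/2$. For larger $t_0$ it is 1. ∎

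### Proof of Proposition 1

For $0\le t\le r^{-1/2}$ put

$$V_0(t)=\sup\{E[gW(B)]:Eg^2\le1/r,\ E[gB]\ge t\},$$

and put $V_0(t)=0$ for larger $t$. A nonzero feasible $g$ makes an angle of at most $\arccos(t\sqrt r)$ with $B$. Its angle with $W(B)$ is therefore at least $(\varphi-\arccos(t\sqrt r))_+$. Equality is attained by a feasible $g$ of norm $r^{-1/2}$ in the span of $B$ and $W(B)$. So $V_0$ is a positive multiple of $V$, and $r(V_0)=r(V)$.

Replacing $g$ by $|g|$ shows that the supremum may be restricted to $g\ge0$. Since $r>r(W)$, each such $g$ has $E[gW(B)]\le W(E[gB])\le W(t)$. Hence $V_0\le W$. For every $g\ge0$ with $Eg^2\le1/r$, we conclude that

$$E[gV_0(B)]\le E[gW(B)]\le V_0(E[gB]).$$

Also $EV_0(B)^2>0$, because $V_0$ is positive on $[0,1]$ and $P(B\le1)>0$. By (5), $r(V_0)\le r$. ∎
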